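\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Three-Inequality Regret Proof for\\ Online Decision-Making with Unknown Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Huang and Liu (WWW 2024) bounded the regret of Follow the Delayed Regularized Leader for arbitrary norms, unknown delays and approximately solved updates. We prove their theorem, with smaller constants, by adding three inequalities at four points of one line segment. The three inequalities are strong convexity, the update rule and Lipschitz continuity. The proof has no auxiliary sequence of leaders, no optimality condition and no stability lemma. The same idea gives their logarithmic bound under relative strong convexity. For completeness, we also derive their four mirror descent bounds from one estimate of a standard kind.
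\end{abstract}

\section{Introduction}

An investor or a recommender system often has to act again before the outcome of earlier actions is known. Online convex optimization (OCO) with delays models this situation. At iteration $t$, an agent picks $x_t$ in a convex set $\X$ and pays $f_t(x_t)$ for a convex loss $f_t$. Information about $f_t$ becomes usable only at iteration $t+d_t$. Performance is measured by the \emph{regret}
\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^*),
\]
where $x^*$ minimizes the total loss over $\X$.

Wu, Huang and Liu~\cite{wu} study the agent that minimizes, up to an error $\rho$, the received losses plus a regularizer $\psi/\eta$. Suppose that the losses are $G$-Lipschitz, $\psi$ is $\sigma$-strongly convex, and $\rho=\eta G^2/(8\sigma)$. Their Theorem~1 states that
\begin{equation}\label{eq:target}
\Reg_T\le \frac{\eta G^2(T+4D_T)}{\sigma}+\frac{\psi(x^*)-\psi(x_1)}{\eta},
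\qquad D_T=\sum_{t=1}^T d_t .
\end{equation}
We regard this as their main theorem. Their other five theorems are its counterparts for curved losses and for gradient feedback.

The proof in~\cite{wu} divides each iteration into segments and assigns an exact and an approximate minimizer to every segment. It splits the regret into a normal term and a delayed term, which are controlled by three lemmas. Shorter arguments can be assembled from the literature, as Section~\ref{sec:related} explains. They too introduce exact minimizers and then prove that these lie near the decisions.

Such distances need not be bounded at all. We take an \emph{arbitrary} point $u$ and move $u$ and $x_t$ one equal step toward each other. Strong convexity gains a quantity quadratic in the step, while the missing losses cost a quantity linear in it. The net cost is therefore bounded wherever $u$ lies.

The paper makes the following contributions.
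\begin{itemize}
\item For general convexity, we prove Eq.~\eqref{eq:target} directly from the definitions, with $T/8+D_T$ in place of $T+4D_T$ (Theorem~\ref{th:gc}).
\item For relative strong convexity, the same idea proves Theorem~2 of~\cite{wu}, with $9/4$ in place of $3$ (Theorem~\ref{th:sc}).
\item For gradient feedback, we obtain Theorems~3--6 of~\cite{wu} from one lemma (Theorems~\ref{th:mdgc} and~\ref{th:mdsc}). This part condenses known techniques, and the first two results do not depend on it.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:ftrl} contains the new argument. Section~\ref{sec:md} treats mirror descent, with its lemma proved in the appendix. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{The Standard OCO}

The usual analysis of Follow the Regularized Leader combines the be-the-leader lemma of Kalai and Vempala~\cite{kv} with the stability of minimizers. A closely related analysis telescopes the optimal values of the cumulative objectives~\cite{mcmahan,orabona}, and we use this classical potential. Logarithmic regret under strong convexity is due to Hazan, Agarwal and Kale~\cite{hak}. For the Bregman analysis of mirror descent, see Beck and Teboulle~\cite{bt}. Approximate updates without delays are analyzed by Saha, Jain and Tewari~\cite{sjt} and by Schlisselberg et al.~\cite{sskm}.

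Two features of our proof have precedents elsewhere. Zamani and Glineur~\cite{zg} move a comparator toward the iterates in their last-iterate analysis of the subgradient method. The symmetrized form of strong convexity in Eq.~\eqref{eq:one} is known as strong Wright convexity~\cite{mnr}.

\subsection{The Delayed OCO}

Quanrud and Khashabi~\cite{qk} obtained regret $\mathcal O(\sqrt{D_T})$ for arbitrary delays. Wan, Tu and Zhang~\cite{wtz} obtained $\mathcal O(d\ln T)$ for strongly convex losses, where $d$ is the largest delay. Joulani, Gy\"orgy and Szepesv\'ari~\cite{jgs} write the delayed regret as an undelayed regret plus a drift, and Ryabchenko, Attias and Roy~\cite{rar} recently refined this reduction. The proofs in~\cite{wu} have this form, as does our Section~\ref{sec:md}. Flaspohler et al.~\cite{flaspohler} reduce delay to optimism. Hsieh et al.~\cite{hsieh} measure delay by the number of unavailable losses, a count that we also use. Qiu, Esposito and Zhang~\cite{qez} compare the delayed leader directly with the undelayed one.

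The shortest earlier route to Eq.~\eqref{eq:target} that we know combines this last comparison with the usual treatment of errors. It introduces the exact delayed leader $y_t$ and the leader $z_t$ that knows $f_1,\dots,f_t$, and then takes three steps.
\begin{enumerate}
\item The be-the-leader lemma bounds the regret of the points $z_t$.
\item A stability lemma, derived from the optimality of both leaders, bounds $\|y_t-z_t\|$.
\item Quadratic growth around a minimizer bounds $\|x_t-y_t\|$.
\end{enumerate}
This gives $T/2+D_T$ in Eq.~\eqref{eq:target}, so improving the constants of~\cite{wu} does not require a new method. Our contribution is to remove both sequences and all three lemmas. A single computation handles the learning, the delay and the error together. We have not found this argument in the literature.

\section{Formal Notations}\label{sec:notation}

The delays $d_t$ are positive integers, and $d=\max_{t\le T}d_t$. The feedback indexed by $\F_t=\{k:k+d_k-1=t\}$ arrives at the end of iteration $t$. Put $N_t=\sum_{\tau\le t}|\F_\tau|$. When $x_t$ is chosen, the number of unseen losses among $f_1,\dots,f_t$ is
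\[
a_t=t-N_{t-1}=|\{k:k\le t<k+d_k\}|\ge 1 .
\]
An index $k$ is counted for at most $d_k$ values of $t$, and only when $t-d<k\le t$. Hence
\begin{equation}\label{eq:count}
\sum_{t=1}^T a_t\le D_T,\qquad |\F_t|\le a_t\le d .
\end{equation}

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_\star$, and let $\X$ be nonempty, closed and convex. We write $\nabla f_t$ for a subgradient. The regularizer $\psi$ is convex and differentiable on a neighborhood of $\X$, and
\[
B_\psi(x;y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .
\]
A point $x\in\X$ is a \emph{$\rho$-minimizer} of $F$ if $F(x)\le F(z)+\rho$ for all $z\in\X$. The following assumptions are those of~\cite{wu}, where $G$ is written $G_\star$. We need them only for $x,y\in\X$.

\begin{assumption}\label{as:bound}
$\|x\|\le R$ and $\|\nabla f_t(x)\|_\star\le G$. In particular, each $f_t$ is $G$-Lipschitz.
\end{assumption}

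\begin{assumption}\label{as:smooth}
$\|\nabla\psi(x)-\nabla\psi(y)\|_\star\le \xi G\|x-y\|$.
\end{assumption}

\begin{assumption}\label{as:strong}
$B_\psi(x;y)\ge\frac\sigma2\|x-y\|^2$, where $\sigma>0$.
\end{assumption}

\begin{definition}
A loss $f$ is \emph{$\gamma$-strongly convex relative to $\psi$} if
$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\gamma B_\psi(x;y)$ for all $x,y\in\X$.
\end{definition}

\begin{definition}
A function $F$ is \emph{$\lambda$-strongly convex} if, for all $u,x\in\X$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:chord}
F\big((1-\theta)u+\theta x\big)\le(1-\theta)F(u)+\theta F(x)-\tfrac\lambda2\theta(1-\theta)\|x-u\|^2 .
\end{equation}
\end{definition}

Assumption~\ref{as:strong} is the gradient form of this definition. Writing it at the base point $(1-\theta)u+\theta x$ for both $u$ and $x$, and averaging with weights $1-\theta$ and $\theta$, gives Eq.~\eqref{eq:chord} for $\psi$ with $\lambda=\sigma$. In the same way, a loss that is $\gamma$-strongly convex relative to $\psi$ is $\gamma\sigma$-strongly convex. The moduli add when functions are added.

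\begin{example}\label{ex:p}
For $1<p\le2$, the function $\psi(x)=\frac12\|x\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$. The Euclidean case is $p=2$.
\end{example}

\begin{example}\label{ex:simplex}
On the probability simplex, $\psi(x)=\sum_i x^{(i)}\ln x^{(i)}+\ln n$ satisfies Eq.~\eqref{eq:chord} with $\lambda=1$ in $\|\cdot\|_1$. It is not differentiable on the boundary, but the proofs in Section~\ref{sec:ftrl} use no derivatives.
\end{example}

\section{Follow the Delayed Regularized Leader}\label{sec:ftrl}

We recall Algorithms~1 and~2 of~\cite{wu}.\footnote{Their pseudocode prints $\F_t$ in the inner sums. Their text and proofs use $\F_\tau$, as we do.} Both keep $x_{t+1}=x_t$ when $\F_t$ is empty.

\begin{description}
\item[FTDRL-GC.] Start at the minimizer $x_1$ of $\psi$ on $\X$.\footnote{This choice is made in every example of~\cite{wu} and is used in their proof. Eq.~\eqref{eq:target} can fail without it. For $\X=[-1,1]$, $\psi=f_1=x^2/2$, $T=d_1=x_1=1$ and $\eta=1/4$, the regret is $1/2$ and the right side is $-3/4$.} When $\F_t\neq\emptyset$, let $x_{t+1}$ be a $\rho$-minimizer of $\psi/\eta+\sum_{\tau\le t}\sum_{k\in\F_\tau}f_k$.
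\item[FTDL-RSC.] Start at any $x_1\in\X$. When $\F_t\neq\emptyset$, let $x_{t+1}$ be a $\rho_t$-minimizer of $\sum_{\tau\le t}\sum_{k\in\F_\tau}f_k$.
\end{description}

\subsection{Sublinear Regret for General Convexity}

\begin{theorem}\label{th:gc}
Under Assumptions~\ref{as:bound} and~\ref{as:strong}, for every $\eta>0$ and $\rho\ge0$, FTDRL-GC satisfies
\[
\Reg_T\le\frac{\eta G^2D_T}{\sigma}+\rho T+\frac{\psi(x^*)-\psi(x_1)}{\eta}.
\]
In particular, Eq.~\eqref{eq:target} holds when $\rho=\eta G^2/(8\sigma)$.
\end{theorem}

\begin{proof}
Let $\Phi_t=\psi/\eta+f_1+\dots+f_t$, which is $\lambda$-strongly convex with $\lambda=\sigma/\eta$. Let $V_t=\inf_\X\Phi_t$, which is finite because $\X$ is compact. Fix $t$ and any $u\in\X$, and cut the segment from $u$ to $x_t$ into $a_t+1$ equal steps
\[
h=\frac{x_t-u}{a_t+1}.
\]
Then
\begin{align}
\Phi_t(u+h)+\Phi_t(x_t-h)&\le\Phi_t(u)+\Phi_t(x_t)-a_t\lambda\|h\|^2,\label{eq:one}\\
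\Phi_t(x_t)&\le\Phi_t(x_t-h)+a_tG\|h\|+\rho,\label{eq:two}\\
f_t(x_t)&\le f_t(u+h)+a_tG\|h\|.\label{eq:three}
\end{align}
Eq.~\eqref{eq:one} is the sum of Eq.~\eqref{eq:chord} at $\theta=\frac1{a_t+1}$ and at $\theta=\frac{a_t}{a_t+1}$. Eq.~\eqref{eq:two} holds because $\Phi_t$ is the agent's current objective, of which $x_t$ is a $\rho$-minimizer, plus $a_t$ unseen $G$-Lipschitz losses. Eq.~\eqref{eq:three} holds because $x_t-(u+h)=a_th$.

Add the three inequalities. Since $\Phi_t-f_t=\Phi_{t-1}$ and $2G\|h\|-\lambda\|h\|^2\le G^2/\lambda$, we get
\[
f_t(x_t)\le\Phi_t(u)-\Phi_{t-1}(u+h)+\frac{a_tG^2}{\lambda}+\rho .
\]
Now $\Phi_{t-1}(u+h)\ge V_{t-1}$ and $u$ is arbitrary, so
\[
f_t(x_t)\le V_t-V_{t-1}+\frac{a_tG^2}{\lambda}+\rho .
\]
Sum over $t$, and use $V_T\le\Phi_T(x^*)$, $V_0=\psi(x_1)/\eta$ and $\sum_ta_t\le D_T$.
\end{proof}

Balancing the terms gives the bounds for specific norms.

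\begin{corollary}
Let $\Delta>0$ be an upper bound on $\psi(x^*)-\psi(x_1)$. With $\rho=\eta G^2/(8\sigma)$ and $\eta=G^{-1}\sqrt{\sigma\Delta/(D_T+T/8)}$,
\[
\Reg_T\le2G\sqrt{\Delta(D_T+T/8)/\sigma}.
\]
One may take $\Delta/\sigma=R^2/(2p-2)$ in Example~\ref{ex:p} when $0\in\X$, and $\Delta/\sigma=\ln n$ in Example~\ref{ex:simplex}.
\end{corollary}

\begin{remark}
The proof does not use the order in which feedback arrives, and it allows feedback to arrive after iteration $T$. Since $D_T\ge T$, it also gives Eq.~\eqref{eq:target} for every $\rho\le4\eta G^2/\sigma$, which is $32$ times the tolerance in~\cite{wu}.
\end{remark}

\subsection{Logarithmic Regret for Relative Strong Convexity}

Here the permitted error grows quadratically with the size of a batch. We therefore test the update rule at $u$ instead of $x_t-h$, which divides the error by the number of steps.

\begin{theorem}\label{th:sc}
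Under Assumptions~\ref{as:bound} and~\ref{as:strong}, let every loss be $\gamma$-strongly convex relative to $\psi$, with $\gamma>0$. With $\rho_t=|\F_t|^2G^2/(8N_t\gamma\sigma)$, FTDL-RSC satisfies
\[
\Reg_T\le\frac{9dG^2}{4\sigma\gamma}(1+\ln T).
\]
\end{theorem}

\begin{proof}
Let $\Phi_t=f_1+\dots+f_t$ and $V_t=\inf_\X\Phi_t$, so that $V_0=0$. Fix $t\ge1$. The function $\Phi_t$ is $\lambda$-strongly convex with $\lambda=t\gamma\sigma$.

We first check that $x_t$ minimizes the sum of the received losses up to an error $d^2G^2/(4\lambda)$. This is trivial if nothing has arrived. Otherwise, let $b$ be the size of the latest nonempty batch and let $N=N_{t-1}$. We have $b\le N$, and Eq.~\eqref{eq:count} gives $b\le d$ and $t\le N+d$. Thus $bt\le2dN$, and the error is at most $b^2G^2/(8N\gamma\sigma)\le d^2G^2/(4\lambda)$.

Take any $u\in\X$ and put $h=(x_t-u)/(d+1)$. By Eq.~\eqref{eq:chord}, and because at most $d$ losses are unseen,
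\begin{align*}
\Phi_t(u+h)&\le\Phi_t(u)+\frac{\Phi_t(x_t)-\Phi_t(u)}{d+1}-\frac{d\lambda}2\|h\|^2\\
&\le\Phi_t(u)+dG\|h\|+\frac{dG^2}{4\lambda}-\frac{d\lambda}2\|h\|^2 .
\end{align*}
Add $f_t(x_t)\le f_t(u+h)+dG\|h\|$ and use $2G\|h\|-\frac\lambda2\|h\|^2\le2G^2/\lambda$. As before, this gives
\[
f_t(x_t)\le V_t-V_{t-1}+\frac{9dG^2}{4t\gamma\sigma}.
\]
Sum over $t$, and use $V_T=\sum_tf_t(x^*)$ and $\sum_{t\le T}1/t\le1+\ln T$.
\end{proof}

\begin{remark}
Theorem~2 of~\cite{wu} is this statement with $3$ in place of $9/4$. Our proof uses $d$ only as an upper bound on the numbers $a_t$, so $d$ may be replaced by $\max_ta_t$. Bounds of that type were obtained for exact Euclidean updates in~\cite{qez}.
\end{remark}

\section{Delayed Mirror Descent}\label{sec:md}

Algorithms~3--6 of~\cite{wu} share one kind of \emph{update}. It takes the current point $w$, a batch $S$ of received indices and a rate $\eta$. It then moves to an $\frac{\eta^3}{2\sigma}$-minimizer of
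\begin{equation}\label{eq:update}
A(z)=\langle g,z\rangle+\frac1\eta B_\psi(z;w),\qquad g=\sum_{k\in S}\nabla f_k(p_k).
\end{equation}
Delayed Mirror Descent (DMD) uses $p_k=w$, and its simplified version (SDMD) uses $p_k=x_k$. At iteration $t$, DMD-GC and SDMD-GC make one update for each $k\in\F_t$, with $S=\{k\}$ and a fixed rate $\eta$. DMD-RSC and SDMD-RSC make a single update with $S=\F_t$ if this set is nonempty, at the rates $1/(\gamma N_t)$ and $1/(\gamma t)$ respectively. The point held at the end of iteration $t$ is $x_{t+1}$.

We may assume that all feedback arrives by the end of iteration $T$. Indeed, replacing $d_k$ by $\min\{d_k,T+1-k\}$ leaves $x_1,\dots,x_T$ unchanged and increases neither $d$ nor $D_T$.

Number the updates chronologically. Update $j$ occurs in iteration $t_j$, has batch $S_j$ and rate $\eta_j$, and moves $w_j$ to $w_{j+1}$. It leaves $q_j=t_j-\sum_{i\le j}|S_i|$ of the indices $1,\dots,t_j$ unprocessed.

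\begin{lemma}\label{lem:md}
Under Assumptions~\ref{as:bound}--\ref{as:strong}, let the losses be $\gamma$-strongly convex relative to $\psi$, where $\gamma=0$ is allowed for the GC algorithms. All four algorithms satisfy
\[
\Reg_T\le\mathcal B+\frac1\sigma\sum_j\Big[\eta_jG^2|S_j|\big(q_j+\tfrac12|S_j|\big)+2\eta_j\xi RG+\eta_j^2Gq_j\Big],
\]
where
\[
\mathcal B=\sum_j\frac{B_\psi(x^*;w_j)-B_\psi(x^*;w_{j+1})}{\eta_j}-\gamma\sum_{k=1}^TB_\psi(x^*;p_k).
\]
\end{lemma}

The proof is in Appendix~\ref{app:md}.

\subsection{Sublinear Regret for General Convexity}

\begin{theorem}\label{th:mdgc}
Under Assumptions~\ref{as:bound}--\ref{as:strong}, DMD-GC and SDMD-GC satisfy
\[
\Reg_T\le\frac{\eta\,(G^2D_T+2\xi RGT+\eta GD_T)}{\sigma}+\frac{B_\psi(x^*;x_1)}{\eta}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:md} with $\gamma=0$. The sum $\mathcal B$ telescopes to at most $B_\psi(x^*;x_1)/\eta$. There are $T$ updates, each with $|S_j|=1$, and
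\[
\sum_jq_j=\sum_{k=1}^T(k+d_k-1)-\sum_{j=1}^Tj=D_T-T.\qedhere
\]
\end{proof}

\begin{remark}
The coefficients in the parentheses are $1,2,1$. Theorems~3 and~5 of~\cite{wu} have $2,4,4$ and further nonnegative terms, so both follow.
\end{remark}

\subsection{Logarithmic Regret for Relative Strong Convexity}

\begin{theorem}\label{th:mdsc}
Under Assumptions~\ref{as:bound}--\ref{as:strong}, let every loss be $\gamma$-strongly convex relative to $\psi$, with $\gamma>0$. Then DMD-RSC and SDMD-RSC satisfy
\[
\Reg_T\le\frac{(dG^2+2\xi RG)(1+\ln T)}{\sigma\gamma}+\frac{2dG}{\sigma\gamma^2}.
\]
\end{theorem}

\begin{proof}
Let $c_t=N_t$ for DMD-RSC and $c_t=t$ for SDMD-RSC. Put $\beta_t=B_\psi(x^*;x_t)$. An iteration without an update has $\beta_{t+1}=\beta_t$, so in both cases
\[
\mathcal B=\gamma\sum_{t=1}^T\big[c_t(\beta_t-\beta_{t+1})-(c_t-c_{t-1})\beta_t\big]=-\gamma c_T\beta_{T+1}\le0 .
\]
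An update $j$ in iteration $t$ has $q_j+|S_j|=a_t\le d$. It also has $\eta_j\le1/(\gamma i)$ for each of the $|S_j|$ integers $i\in(N_{t-1},N_t]$. These ranges partition $\{1,\dots,T\}$, so
\[
\sum_j\eta_j\le\sum_j\eta_j|S_j|\le\frac{1+\ln T}{\gamma},
\qquad\sum_j\eta_j^2\le\frac2{\gamma^2}.
\]
Substitute these bounds into Lemma~\ref{lem:md}.
\end{proof}

\begin{remark}
The three coefficients are $1,2,2$. Theorems~4 and~6 of~\cite{wu} have $\frac32,4,6$ and a further nonnegative term, so both follow. Assumption~\ref{as:smooth} fails for the entropy on the full simplex, and we claim no mirror descent bound in that case. See~\cite{sskm} for the effect of approximation errors there.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The regret bound for approximate Follow the Delayed Regularized Leader follows by adding three inequalities on one segment and telescoping. The delay determines only the number of pieces into which the segment is cut. A variant covers relative strong convexity, and one conventional lemma covers the remaining four theorems of Wu, Huang and Liu. We do not know whether the mirror descent bounds also have a proof that avoids estimating the movement of the iterates.

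\appendix

\section{Proof of Lemma~\ref{lem:md}}\label{app:md}

\paragraph{One update.}
Consider an update from $w$ to $w^+$, and let $y$ minimize the function $A$ of Eq.~\eqref{eq:update} over $\X$. Since $A-\psi/\eta$ is affine and $\langle\nabla A(y),z-y\rangle\ge0$, we have
\[
A(z)\ge A(y)+\frac1\eta B_\psi(z;y)\qquad\text{for all }z\in\X .
\]
We use this at three points, each time with Assumption~\ref{as:strong}. At $z=w^+$, it gives $\|w^+-y\|\le\eta^2/\sigma$. At $z=w$, it gives $\sigma\|w-y\|^2\le\eta\langle g,w-y\rangle$. Therefore
\begin{equation}\label{eq:move}
\|w^+-w\|\le\frac{\eta\|g\|_\star+\eta^2}{\sigma}.
\end{equation}
At $z=x^*$, it gives
\[
\langle g,w-x^*\rangle\le\langle g,w-y\rangle-\frac{\sigma}{2\eta}\|w-y\|^2+\frac{B_\psi(x^*;w)-B_\psi(x^*;y)}{\eta}.
\]
The first two terms on the right total at most $\eta\|g\|_\star^2/(2\sigma)$. By the definition of $B_\psi$ and Assumptions~\ref{as:bound} and~\ref{as:smooth},
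\[
B_\psi(x^*;w^+)-B_\psi(x^*;y)=\langle\nabla\psi(y)-\nabla\psi(w^+),x^*-w^+\rangle-B_\psi(w^+;y)\le\frac{2\xi RG\eta^2}{\sigma}.
\]
Hence
\begin{equation}\label{eq:step}
\langle g,w-x^*\rangle\le\frac{B_\psi(x^*;w)-B_\psi(x^*;w^+)}{\eta}+\frac{\eta\|g\|_\star^2}{2\sigma}+\frac{2\eta\xi RG}{\sigma}.
\end{equation}

\paragraph{Summation.}
For $k\in S_j$,
\[
f_k(x_k)-f_k(x^*)\le\langle\nabla f_k(p_k),w_j-x^*\rangle-\gamma B_\psi(x^*;p_k)+G\|x_k-w_j\| .
\]
If $p_k=w_j$, this is Lipschitz continuity followed by relative strong convexity at $w_j$. If $p_k=x_k$, it is relative strong convexity at $x_k$ followed by $\|\nabla f_k(x_k)\|_\star\le G$.

The distance $\|x_k-w_j\|$ is at most the total length of the updates made after $x_k$ is played and before update $j$. A given update $i$ is counted in this way for exactly $q_i$ indices $k$. Thus
\[
\sum_j\sum_{k\in S_j}\|x_k-w_j\|\le\sum_iq_i\|w_{i+1}-w_i\| .
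\]
Sum the bound on $f_k(x_k)-f_k(x^*)$ over all $k$. Applying Eq.~\eqref{eq:move} and Eq.~\eqref{eq:step} to each update $j$, with $\|g\|_\star\le G|S_j|$, gives the lemma. \qed

\end{document}
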